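\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\ohat}{\widehat{\omega}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{MultiLRSGA can diverge from most starting points\\
in a stable quadratic game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
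MultiLRSGA (see \cite{multi}) converges near a stable Nash equilibrium when its initial secant matrices are close to the exact Jacobians. We show that without this hypothesis divergence can be the typical outcome. For every number $h\ge2$ of players we give explicit monotone quadratic games, with two variables per player, in which exact symplectic gradient adjustment converges globally while MultiLRSGA diverges exponentially from a proportion of starting points arbitrarily close to one. This happens for zero, identity and random initial matrices, and also for exact mixed blocks completed by zero diagonal blocks. The stepsize $\eta$ and the correction weight $\tau$ are assumed to satisfy $\eta\le\tau$, with $\tau^2/\eta$ small. If only $\tau$ is small, we prove that the distance to the equilibrium grows by a factor at least $e^{c/\tau}$. The examples rest on a formula, asymptotically exact as $\tau^2/\eta\to0$, for the rate of the method in stable quadratic games with a single undamped plane. The formula involves parallel transport on the unit sphere, which is the small-step limit of the secant update.
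\end{abstract}

\section{Introduction}

Simultaneous gradient steps in a game may circle around an equilibrium without approaching it. Symplectic Gradient Adjustment (SGA), due to Balduzzi et al.~\cite{balduzzi} and Letcher et al.~\cite{letcher}, damps this motion by means of the antisymmetric part of the game Hessian. Vater et al.~\cite{vater} estimate that part by Broyden's update~\cite{broyden65} in two-player games, and Foglia et al.~\cite{multi} carry the construction over to $h$ players under the name MultiLRSGA.

The convergence theorem of~\cite{multi} requires the initial secant matrices to be close to the Jacobians at the equilibrium. The method is meant to be used without such information. The experiment in~\cite{multi} starts from random mixed blocks, and \cite{vater} suggests mixed blocks that are either random or exact at the starting point. The later theory of a limited-memory variant~\cite{lmmulti} is also local, and assumes that the symmetric part of the Hessian is positive definite. Since other quasi-Newton schemes for monotone equations converge globally~\cite{jiang}, one may hope that the accuracy hypothesis only excludes a few specially chosen initial data.

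We show that this hope fails, already in the game
\begin{equation}\label{eq:game}
f_i=\frac{\lambda}{2}\sum_{j=1}^h\norm{x_j-\bar x}^2
+\frac1{h-1}\sum_{j\ne i}x_i^\top Rx_j,
\qquad x_i\in\R^2,\qquad
R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\end{equation}
where $\bar x$ is the mean strategy. This is a common cost of disagreement plus pairwise zero-sum terms. Let $\lambda$ be large, and let the stepsize $\eta$ and the correction weight $\tau$ satisfy $\eta\le\tau$, with $\tau^2/\eta$ small in terms of $\lambda$. Then SGA converges from every point, but MultiLRSGA with zero initial matrices diverges from all but a proportion $O(\lambda^{2-2h})$ of every ball around the equilibrium. The same is true for all initial matrices bounded independently of $\lambda$, and for any fixed multiple $(1-a)H$, $0<a\le1$, of the true Hessian $H$.

The example is an application of a general result. In a stable quadratic game with exactly one undamped plane, SGA damps that plane in proportion to its rotation frequency $\omega$. We prove that, as $\tau^2/\eta\to0$ with $\eta\le2\tau$, MultiLRSGA has the rate obtained by using a different frequency $\ohat$ in the correction. We compute $\ohat$ from the initial data. It can be negative, and then the correction amplifies the rotation.

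Two classical facts underlie the proof. On a linear problem, Broyden's update multiplies the error by orthogonal projections~\cite{broyden70}, and the matrices need not approach the Jacobian~\cite{dennis}. A product of slowly varying projections approximates parallel transport, as is familiar from quantum measurement~\cite{aharonov}; the transport equation is that of Kato~\cite{kato} and, for curves, of Bishop~\cite{bishop}. The additional work here is to control the coupled iteration for infinite time and to evaluate the transport in~\eqref{eq:game}.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:limit} derives the small-step limit, and Section~\ref{sec:rate} proves the rate formula. Section~\ref{sec:examples} treats~\eqref{eq:game} and a nonlinear variant with exact initialization. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem setting and notation}\label{sec:setting}

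Player $i\in\{1,\dots,h\}$ controls $x_i\in\R^{d_i}$ and minimizes $f_i\in C^3(\R^d)$, where $d=\sum_id_i$ and $w=(x_1,\dots,x_h)$. The method involves no projection, so we work on all of $\R^d$. The game gradient and the game Hessian are
\[
F=(\nabla_{x_1}f_1,\dots,\nabla_{x_h}f_h),\qquad H=DF=S+A,
\]
with $S$ symmetric and $A$ antisymmetric. The game is monotone if $S\succeq0$ everywhere. A Nash equilibrium $w^\star$ is stable if $H(w^\star)$ is invertible and $S(w^\star)\succeq0$. We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\ip XY=\tr(X^\top Y)$ for matrices.

Let $\cA$ be the orthogonal projection onto the antisymmetric matrices with zero diagonal blocks:
\[
\cA(X)_{ii}=0,\qquad \cA(X)_{ij}=\tfrac12\big(X_{ij}-X_{ji}^\top\big)\quad(i\ne j).
\]
Then $\cA(H)=A$. Stacking the secant matrices of the players into $M^k\in\R^{d\times d}$, we can write MultiLRSGA as
\begin{align}
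s_k&:=w^{k+1}-w^k=-\eta(I-\tau\Ahat_k)F(w^k),
&\Ahat_k&=\cA(M^k),\label{eq:step}\\
M^{k+1}&=M^k-r_ku_k^\top,
&r_k&=(M^k-\bar H_k)u_k,\label{eq:update}
\end{align}
where $u_k=s_k/\norm{s_k}$ and $\bar H_k=\int_0^1H(w^k+ts_k)\,dt$. Exact SGA is \eqref{eq:step} with $A(w^k)$ in place of $\Ahat_k$.

For comparison we recall \cite[Theorem~1]{multi}. Let $w^\star$ be stable, let $L_F$ be a local Lipschitz constant of $F$, and suppose that
\begin{equation}\label{eq:source}
\norm{I-\eta(I-\tau A(w^\star))H(w^\star)}<1,\qquad \eta\tau(h-1)L_F<1.
\end{equation}
Then $w^k\to w^\star$ linearly whenever $w^0$ and $M^0$ are sufficiently close to $w^\star$ and $H(w^\star)$.

\section{The Small-Step Limit of MultiLRSGA}\label{sec:limit}

\subsection{From rank-one updates to a differential equation}

Let $w(t)$ solve $\dot w=-F(w)$ with $w(0)=w^0$ and $F(w^0)\ne0$. Put $u=\dot w/\norm{\dot w}$ and $\dot H=\frac d{dt}H(w(t))$, and define $E(t)$ by
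\begin{equation}\label{eq:ode}
\dot E=-E\dot uu^\top-\dot H(I-uu^\top),\qquad
E(0)=\big(M^0-H(w^0)\big)\big(I-u(0)u(0)^\top\big).
\end{equation}
The derivative of $Eu$ vanishes, so $Eu=0$ at all times.

\begin{proposition}\label{prop:limit}
Fix $T>0$ and a compact set of pairs $(w^0,M^0)$ for which $F(w^0)\ne0$ and $w(t)$ exists on $[0,T]$. As $\eta,\tau\to0$, uniformly on this set and for $1\le k\le T/\eta$,
\[
w^k=w(k\eta)+o(1),\qquad M^k=H(w(k\eta))+E(k\eta)+o(1).
\]
The same holds if the method is applied to $F(w)+\kappa\tau w$ with $\kappa\in[0,1]$.
\end{proposition}

\begin{proof}
Put $X_k=M^{k+1}-\bar H_k$. By \eqref{eq:update}, $X_0=(M^0-\bar H_0)(I-u_0u_0^\top)$ and
\begin{equation}\label{eq:X}
X_{k+1}=(X_k+\bar H_k-\bar H_{k+1})(I-u_{k+1}u_{k+1}^\top),\qquad X_ku_k=0.
\end{equation}
Take a compact neighbourhood of the trajectories on which $F\neq0$. As long as the iterates stay in it and $\tau\norm{\Ahat_k}\le1$, the steps and the differences $\bar H_{k+1}-\bar H_k$ are $O(\eta)$. Hence $X_k$ is bounded for $k\le T/\eta$. Then \eqref{eq:step} is Euler's scheme with an error $O(\eta\tau)$ per step, and Gronwall's inequality gives $w^k=w(k\eta)+O(\eta+\tau)$. For small parameters both conditions therefore persist up to time $T$.

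The vector $u_k$ is a $C^2$ function of $(w^k,\tau\Ahat_k)$, and $\norm{\Ahat_{k+1}-\Ahat_k}\le\norm{r_k}$. Thus $u_k=u(k\eta)+o(1)$ and
\[
u_{k+1}-u_k=\eta\dot u(k\eta)+o(\eta)+O(\tau\norm{r_k}).
\]
Since $r_{k+1}=X_k(u_{k+1}-u_k)+O(\eta)$, we have $\norm{r_{k+1}}\le C\eta+C\tau\norm{r_k}$. For small $\tau$ this gives
\begin{equation}\label{eq:r}
\norm{r_k}\le C(\eta+2^{-k}).
\end{equation}
Finally, $\bar H_{k+1}-\bar H_k=\eta\dot H(k\eta)+o(\eta)$, and \eqref{eq:X} reads
\[
X_{k+1}-X_k=-X_k(u_{k+1}-u_k)u_{k+1}^\top-(\bar H_{k+1}-\bar H_k)(I-u_{k+1}u_{k+1}^\top).
\]
This is Euler's scheme for \eqref{eq:ode} with errors whose sum is $o(1)$, so Gronwall's inequality applies again. The term $\kappa\tau w$ changes $F$ and its derivatives by $O(\tau)$ and affects none of these estimates.
\end{proof}

\subsection{Interpretation}

If $H$ is constant, then $E(t)=(M^0-H)\Pi(t)$, where
\begin{equation}\label{eq:Pi}
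\dot\Pi=-\Pi\dot uu^\top,\qquad \Pi(0)=I-u(0)u(0)^\top.
\end{equation}
One has $\Pi u=0$ and $\Pi(0)\Pi=\Pi$. Moreover $\Pi^\top\Pi=I-uu^\top$, because both sides solve $\dot Y=-u\dot u^\top Y-Y\dot uu^\top$ with the same initial value. The map $\Pi(t)$ is parallel transport on the unit sphere from $u(t)$ back to $u(0)$.

Thus, after the first step, the limiting update rotates the secant error without reducing it. A rotated symmetric error generally has an antisymmetric part, which can enter the correction.

\section{Asymptotic Rate Analysis}\label{sec:rate}

\subsection{Assumptions and the learned frequency}

\begin{assumption}\label{ass}
The game is quadratic, with $F(w)=Hw$, $H$ invertible and $S\succeq0$. Counted with multiplicity, $H$ has exactly two eigenvalues on the imaginary axis, namely $\pm\ii\omega$ with $\omega>0$.
\end{assumption}

Let $V$ be the real invariant plane of these eigenvalues, which we call the undamped plane. Let $P$ and $Q=I-P$ be the orthogonal projections onto $V$ and $V^\perp$. If $Hz=\ii\omega z$, then $z^*Sz=0$ and so $Sz=0$. Hence $V$ is also invariant under $H^\top$, and $H$ commutes with $P$. The matrix $J=\omega^{-1}HP$ is a rotation by a right angle on $V$ and vanishes on $V^\perp$. The eigenvalues of $H$ on $V^\perp$ have positive real part.

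On $V$, an exact SGA step multiplies the squared norm by $1-\eta\omega^2(2\tau-\eta-\eta\tau^2\omega^2)$. Condition \eqref{eq:source} thus forces $\eta<2\tau$. \emph{We assume $\eta\le2\tau$ throughout this section.}

If $Pw^0\ne0$, then $Qu(t)$ decays exponentially and $\dot u$ is bounded. By \eqref{eq:Pi}, the limit
\[
\Pi_\infty=\lim_{t\to\infty}\Pi(t)Q
\]
exists, locally uniformly in $w^0$, and $\Pi_\infty^\top\Pi_\infty=Q$. We define the \emph{learned frequency}
\begin{equation}\label{eq:ohat}
\ohat=\ohat(w^0,M^0)=\omega+\tfrac12\ip{\cA(J)}{(M^0-H)\Pi_\infty}.
\end{equation}
It is continuous in the initial data and does not depend on $\eta$, $\tau$ or $\norm{w^0}$.

To include some strongly monotone games, we run the method on the objectives $f_i+\frac{\kappa\tau}2\norm{x_i}^2$ with $\kappa\in[0,1]$. The original game is $\kappa=0$. Fix a compact set $\mathcal D$ of triples $(w^0,M^0,\kappa)$ with $Pw^0\neq0$. In this section $\tau$ is small, and the constants in the estimates depend only on the game and on $\mathcal D$.

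With $E_k=M^k-H-\kappa\tau I$ and $G_k=(I-\tau\Ahat_k)(H+\kappa\tau I)$, the iteration becomes
\[
w^{k+1}=(I-\eta G_k)w^k,\qquad E_{k+1}=E_k(I-u_ku_k^\top),\qquad r_k=E_ku_k.
\]
In particular $\norm{E_k}\le\norm{E_0}$, the iterates never vanish, and
\begin{equation}\label{eq:G}
G_k=H+O(\tau),\qquad G_{k+1}-G_k=O(\tau\norm{r_k}).
\end{equation}
Since $r_{k+1}=E_{k+1}(u_{k+1}-u_k)=O(\eta+\tau\norm{r_k})$, the bound \eqref{eq:r} now holds for all $k$.

\subsection{Control of the transient}

Let $P_k$ be the spectral projection of $G_k$ for its two eigenvalues near $\pm\ii\omega$, and let $Q_k=I-P_k$. By Lyapunov's theorem there is an inner product on $\R^d$ with $\ip{Hx}x_*\ge c\norm x_*^2$ for $x\in V^\perp$. Put $\xi_k=\norm{Q_kw^k}_*/\norm{P_kw^k}$.

\begin{proposition}\label{prop:transient}
Under Assumption~\ref{ass}, for all $k$,
\begin{equation}\label{eq:xi}
\xi_{k+1}\le(1-c\eta)\xi_k+C\tau\norm{r_k}.
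\end{equation}
There is an index $k_1=O(\eta^{-1}\log(1/\tau))$ such that $\xi_k\le C\tau$ and $\norm{r_k}\le C\eta$ for $k\ge k_1-1$. Moreover $\norm{Pw^{k_1}}\ge c$, and $E_{k_1}Q\to(M^0-H)\Pi_\infty$ as $\tau\to0$, uniformly on $\mathcal D$ and in $\eta\le2\tau$.
\end{proposition}

\begin{proof}
By \eqref{eq:G}, $P_k=P+O(\tau)$ and $P_{k+1}-P_k=O(\tau\norm{r_k})$. Therefore $I-\eta G_k$ contracts $\norm\cdot_*$ by a factor $1-c\eta$ on the range of $Q_k$. On the range of $P_k$ it changes $\norm\cdot$ by a factor $1+O(\eta\tau)$. As long as $\xi_k\le\xi_0+1$, it follows that
\begin{align*}
\norm{Q_{k+1}w^{k+1}}_*&\le(1-c\eta)\norm{Q_kw^k}_*+C\tau\norm{r_k}\norm{P_kw^k},\\
\norm{P_{k+1}w^{k+1}}&=\big(1+O(\eta\tau+\tau\norm{r_k})\big)\norm{P_kw^k}.
\end{align*}
Division gives \eqref{eq:xi}, with new constants. By \eqref{eq:r}, $\xi_k\le\xi_0e^{-c\eta k}+C\tau$, so the bound $\xi_k\le\xi_0+1$ persists. Take $k_1=\lceil C_0\eta^{-1}\log(1/\tau)\rceil$ with $C_0$ large. The bounds on $\xi_k$ and $r_k$ follow. Up to $k_1$, the quantity $\log\norm{P_kw^k}$ changes by $O(\tau\log(1/\tau))$, so $\norm{Pw^{k_1}}\ge c$.

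Fix $T\ge1$ and let $k_0=\lfloor T/\eta\rfloor$. Since $\norm{Qu_k}\le C(e^{-c\eta k}+\tau)$,
\[
\norm{(E_{k_1}-E_{k_0})Q}\le\sum_{k=k_0}^{k_1-1}\norm{r_k}\norm{Qu_k}
\le Ce^{-cT}+C\tau\log(1/\tau),
\]
with constants independent of $T$. Proposition~\ref{prop:limit} gives $E_{k_0}\to(M^0-H)\Pi(T)$. Let first $\tau\to0$ and then $T\to\infty$.
\end{proof}

\subsection{The key lemma: the error outside the undamped plane persists}

Put $e_k=w^k/\norm{w^k}$. For $k\ge k_1-1$ we have $Qe_k=O(\tau)$ and $G_ke_k=\omega Je_k+O(\tau)$. Consequently
\begin{equation}\label{eq:geometry}
u_k=-Je_k+O(\tau),\qquad
\frac{\norm{s_k}}{\norm{w^k}}=\eta\omega+O(\eta\tau),\qquad
\frac{\norm{w^{k+1}}}{\norm{w^k}}=1+O(\eta\tau).
\end{equation}
Let $n_k=e_k+O(\tau)$ be the normalized component of $e_k$ orthogonal to $u_k$. Then $(u_k,n_k)$ is an orthonormal basis of the plane $L_k=\operatorname{span}(w^k,w^{k+1})$. For $k\ge k_1$, the identity
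\begin{equation}\label{eq:s}
s_k=(I-\eta G_{k-1})s_{k-1}-\eta(G_k-G_{k-1})w^k,
\end{equation}
together with \eqref{eq:G} and \eqref{eq:geometry}, gives
\begin{equation}\label{eq:turn}
u_k-u_{k-1}=-\eta\omega\,n_{k-1}+O(\eta\tau).
\end{equation}
Since $E_ku_{k-1}=0$, the restriction of $E_k$ to $L_{k-1}$ is determined by the vector $g_k=E_kn_{k-1}$. The orthogonal projection onto $L_{k-1}$ is $P+O(\tau)$, so
\begin{equation}\label{eq:EP}
E_kP=g_kn_{k-1}^\top+O(\tau).
\end{equation}
The next lemma controls $g_k$ and $E_kQ$ on the time scale of $\eta^{-2}$ steps, which is beyond the range of Proposition~\ref{prop:limit}.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, the following bounds hold for $k\ge k_1$ with $\gamma_k=1$:
\begin{gather}
\norm{g_k}\le C\gamma_k,\qquad \norm{r_k}\le C\eta\gamma_k,\qquad
\norm{g_{k+1}-g_k}\le C\eta\tau\gamma_k,\label{eq:decay}\\
\norm{(E_k-E_{k_1})Q}\le C\tau+C\eta\tau^2\sum_{j=k_1}^{k-1}\gamma_j.\label{eq:drift}
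\end{gather}
If $\tau^2/\eta$ is sufficiently small, they hold with $\gamma_k=(1-\eta^2\omega^2/8)^{k-k_1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: consecutive planes.}
Let $p$ be the real monic quadratic whose roots are the eigenvalues of $G_{k-1}$ near $\pm\ii\omega$. Then $p(G_{k-1})w^{k-1}=p(G_{k-1})Q_{k-1}w^{k-1}$. As $L_{k-1}$ is spanned by $w^{k-1}$ and $G_{k-1}w^{k-1}$, this shows that $\dist(G_{k-1}u_{k-1},L_{k-1})=O(\xi_{k-1})$. By \eqref{eq:s},
\begin{equation}\label{eq:delta}
\delta_k:=\dist(u_k,L_{k-1})\le C\big(\eta\xi_{k-1}+\tau\norm{r_{k-1}}\big).
\end{equation}
Let $m^-$ and $m^+$ be the normalized components of $u_{k-1}$ and $u_k$ orthogonal to $e_k$. Both equal $u_{k-1}+O(\tau)$. The pairs $(e_k,m^-)$ and $(e_k,m^+)$ are orthonormal bases of $L_{k-1}$ and $L_k$, and hence $\norm{m^+-m^-}\le C\delta_k$.

\emph{Step 2: one update.}
For every vector $v$,
\[
E_kv=\ip{n_{k-1}}v\,g_k+O(\dist(v,L_{k-1})).
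\]
Apply this to $u_k$, $n_k$ and $m^-$. We have $g_{k+1}=E_kn_k$, and $\ip{n_{k-1}}{n_k}=1-O(\eta^2)$ because $e_k$ and $u_k$ move by $O(\eta)$ per step. With \eqref{eq:turn} we obtain
\begin{equation}\label{eq:three}
\begin{gathered}
r_k=-\eta\omega g_k+O(\eta\tau\norm{g_k}+\delta_k),\\
g_{k+1}=g_k+O(\eta^2\norm{g_k}+\delta_k),\qquad
E_km^-=O(\tau\norm{g_k}).
\end{gathered}
\end{equation}
Now compute the Frobenius norm of $E_k$ on each of the two planes in both of its bases:
\[
\norm{g_k}^2=\norm{E_ke_k}^2+\norm{E_km^-}^2,\qquad
\norm{g_{k+1}}^2+\norm{r_k}^2=\norm{E_ke_k}^2+\norm{E_km^+}^2.
\]
Subtraction gives
\begin{equation}\label{eq:energy}
\norm{g_{k+1}}^2\le\norm{g_k}^2-\norm{r_k}^2+C\delta_k\big(\tau\norm{g_k}+\delta_k\big).
\end{equation}

\emph{Step 3: proof of \eqref{eq:decay}.}
For $\gamma_k=1$, use Proposition~\ref{prop:transient}, \eqref{eq:delta} and \eqref{eq:three}. For the geometric sequence, we prove by induction on $k\ge k_1$ that
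\[
\norm{g_k}\le C_1\gamma_k,\qquad
\norm{r_{k-1}}\le2\omega C_1\eta\gamma_{k-1},\qquad
\xi_{k-1}\le C_2\tau\gamma_{k-1}.
\]
Choose $C_1$ so that the first two bounds hold at $k_1$. Then choose $C_2$ so large that the third holds at $k_1$, and that \eqref{eq:xi} and the last two bounds imply $\xi_k\le(1-c\eta/2)C_2\tau\gamma_{k-1}$. For small $\eta$ this is at most $C_2\tau\gamma_k$.

If the three bounds hold at $k$, then $\delta_k=O(\eta\tau\gamma_k)$ by \eqref{eq:delta}, and so
\begin{equation}\label{eq:rg}
r_k=-\eta\omega g_k+O(\eta\tau\gamma_k).
\end{equation}
For small $\tau$ this gives the required bound on $r_k$. Inserting \eqref{eq:rg} in \eqref{eq:energy}, we find
\[
\norm{g_{k+1}}^2\le\big(1-\tfrac12\eta^2\omega^2\big)C_1^2\gamma_k^2+C_3\eta\tau^2\gamma_k^2,
\]
with $C_3$ independent of $k$, $\eta$ and $\tau$. The right side is at most $C_1^2\gamma_{k+1}^2$ when $\tau^2/\eta\le\omega^2C_1^2/(4C_3)$. This closes the induction. The last bound in \eqref{eq:decay} follows from \eqref{eq:three}.

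\emph{Step 4: proof of \eqref{eq:drift}.}
Formula \eqref{eq:rg} holds for both choices of $\gamma_k$. Put $y_k=Qe_k$. Both $y_k$ and $Qu_k$ are $O(\tau)$, so \eqref{eq:geometry} gives $y_{k+1}-y_k=\eta\omega Qu_k+O(\eta\tau^2)$. Therefore
\[
(E_{k+1}-E_k)Q=-r_k(Qu_k)^\top=g_k(y_{k+1}-y_k)^\top+O(\eta\tau^2\gamma_k).
\]
Sum by parts. The boundary terms are $O(\tau)$, and $(g_{k+1}-g_k)y_{k+1}^\top=O(\eta\tau^2\gamma_k)$ by \eqref{eq:decay}.
\end{proof}

\subsection{The asymptotic rate}

\begin{theorem}[Rate formula]\label{thm:rate}
Let Assumption~\ref{ass} hold, and let $\mathcal D$ be a compact set of triples $(w^0,M^0,\kappa)$ with $Pw^0\ne0$ and $\kappa\in[0,1]$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $c>0$ with the following property. If $\eta\le2\tau$ and $\tau^2\le c\eta$, then for all data in $\mathcal D$ the limits $M^\infty=\lim M^k$ and $\chi=\lim k^{-1}\log\norm{w^k}$ exist, and
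\[
\norm{M^\infty-H-(M^0-H)\Pi_\infty}\le\varepsilon,\qquad
\Big|\chi-\frac{\eta^2\omega^2}2+\eta\tau(\omega\ohat+\kappa)\Big|\le\varepsilon\eta\tau.
\]
\item[(b)] If $\omega\ohat+\kappa<0$ on $\mathcal D$, there is $c>0$ such that $\sup_k\norm{w^k}\ge e^{c/\tau}\norm{w^0}$ for all data in $\mathcal D$ whenever $\eta\le2\tau\le c$.
\end{enumerate}
\end{theorem}

\begin{proof}
An antisymmetric map of $V$ is a multiple of $J$. Thus $P\Ahat_kP=\omega_kJ$, where
\[
\omega_k=\tfrac12\ip J{\Ahat_k}=\omega+\tfrac12\ip{\cA(J)}{E_k}.
\]
For $k\ge k_1$ we have $Qe_k=O(\tau)$, and hence
\[
PG_kw^k=\big(\omega J+\tau(\omega\omega_k+\kappa)I\big)Pw^k+O(\tau^2\norm{w^k}).
\]
It follows that
\begin{equation}\label{eq:log}
\log\frac{\norm{Pw^{k+1}}}{\norm{Pw^k}}
=\frac{\eta^2\omega^2}2-\eta\tau(\omega\omega_k+\kappa)+O(\eta\tau^2).
\end{equation}

(a) Here $o(1)$ refers to $\tau^2/\eta\to0$, which implies $\tau\to0$. Apply Lemma~\ref{lem:key} with the geometric sequence, whose sum is $8/(\eta\omega)^2$. Then $\sum\norm{r_k}<\infty$, so $E_k$ has a limit $E_\infty$. By \eqref{eq:EP}, \eqref{eq:drift} and Proposition~\ref{prop:transient},
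\[
E_\infty P=O(\tau),\qquad E_\infty Q=(M^0-H)\Pi_\infty+o(1).
\]
This proves the estimate for $M^\infty$ and shows that $\lim_k\omega_k=\ohat+o(1)$.

Let $\ell$ be a unit left eigenvector of $\lim G_k$ for its eigenvalue $\mu$ near $\ii\omega$. For $k\ge k_1$, $|\ell w^k|$ is comparable to $\norm{w^k}$, and $\ell w^{k+1}/\ell w^k\to1-\eta\mu$. Hence $\chi$ exists. Averaging \eqref{eq:log} over $k$ gives its value.

(b) Fix $b\in(0,1)$, let $k_2=k_1+\lfloor b/(\eta\tau^2)\rfloor$, and apply Lemma~\ref{lem:key} with $\gamma_k=1$. For $k_1\le k<k_2$, as $\tau\to0$,
\[
\omega_k=\ohat+\tfrac12\ip{\cA(J)}{g_kn_{k-1}^\top}+O(b)+o(1).
\]
By \eqref{eq:turn}, \eqref{eq:decay} and summation by parts over this range,
\[
\eta\omega\sum_kg_kn_{k-1}^\top=-\sum_kg_k(u_k-u_{k-1})^\top+O(b/\tau)=O(1+b/\tau).
\]
Summing \eqref{eq:log}, we obtain
\[
\log\frac{\norm{Pw^{k_2}}}{\norm{Pw^{k_1}}}
\ge\frac b\tau\big(-\omega\ohat-\kappa-Cb-o(1)\big)-C.
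\]
Choose $b$ small and recall that $\norm{Pw^{k_1}}$ is bounded below.
\end{proof}

Exact SGA satisfies the formula for $\chi$ with $\omega$ in place of $\ohat$. The two frequencies differ because \eqref{eq:step} discards the diagonal blocks. Indeed, the proof also applies when $\cA(X)$ is replaced by $\frac12(X-X^\top)$, and then $\ohat=\omega$ since $JQ=0$. For MultiLRSGA itself, the effect of a random error is measured by
\[
\beta=\norm{\cA(J)Q}_F.
\]

\begin{corollary}[Gaussian initial errors]\label{cor:gauss}
Under Assumption~\ref{ass}, $\beta>0$ if and only if the projection of $V$ onto the variables of some player is two-dimensional. Suppose that this is the case. Fix $w^0$ with $Pw^0\ne0$, let $\kappa=0$, and let $M^0-H$ have independent centred Gaussian entries of variance $\sigma^2>0$. If $\eta=\theta\tau$ with fixed $\theta\in(0,2)$, then
\[
\lim_{\tau\to0}\mathbb P\big(\norm{w^k}\to\infty\big)
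=\Phi\Big(-\frac{(2-\theta)\omega}{\sigma\beta}\Big),
\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}

\begin{proof}
We have $\cA(J)Q=-\operatorname{diag}(J_{11},\dots,J_{hh})Q$. The block $J_{ii}$ is nonzero exactly when the projection $V_i$ of $V$ onto the variables of player $i$ is a plane, and its row space is then $V_i$. If in addition $\beta=0$, then $V_i=V$. This would give $\omega J=PAP=0$, because $A_{ii}=0$. The first claim follows.

Since $\Pi_\infty^\top\Pi_\infty=Q$, we have $\norm{\cA(J)\Pi_\infty^\top}_F=\beta$. By \eqref{eq:ohat}, $\ohat$ is Gaussian with mean $\omega$ and standard deviation $\sigma\beta/2$. On a compact set of matrices with $\ohat\ne\theta\omega/2$, Theorem~\ref{thm:rate}(a) shows that $\chi$ has the sign of $\theta\omega/2-\ohat$ for small $\tau$. Such sets have probability arbitrarily close to one.
\end{proof}

This probability does not depend on the starting point and is less than $1/2$. We next show that a systematic error can be much worse.

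\section{Divergent Examples}\label{sec:examples}

\subsection{The game and its transport map}

Consider \eqref{eq:game} with $h\ge2$ and $\lambda>0$. Let $V=\{x_1=\dots=x_h\}$, with projections $P$ and $Q$ as before, and put
\[
\nu=\frac1{h-1},\qquad \mathbf R=\operatorname{diag}(R,\dots,R),\qquad K=(P-Q)\mathbf R.
\]
The matrix $K$ is antisymmetric, commutes with $P$ and satisfies $K^2=-I$. The game Hessian is
\[
H=\lambda Q+A,\qquad A=K(P+\nu Q).
\]
Each objective is strongly convex in its own variable, and the origin is the unique Nash equilibrium. Assumption~\ref{ass} holds with $\omega=1$ and $J=P\mathbf R$. Every block of $J$ equals $R/h$, so $\cA(J)=J-\mathbf R/h$ and $\cA(J)Q=KQ/h$. Thus
\begin{equation}\label{eq:ohat-game}
\ohat=1+\frac1{2h}\ip K{Q(M^0-H)\Pi_\infty}.
\end{equation}
For $w^0\notin V\cup V^\perp$ define
\[
\rho=\rho(w^0)=\sqrt{1+\lambda^2}\,\frac{\norm{Qw^0}}{\norm{Pw^0}},\qquad
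\alpha_0=\arctan\rho,\qquad t_*=\frac{\log\rho}\lambda.
\]

\begin{lemma}\label{lem:transport}
The number $Z=\tr\Pi_\infty-(2h-4)+\ii\ip K{\Pi_\infty}$ satisfies
\[
\big|Z-\cos\alpha_0-\cos^2\alpha_0-e^{\ii\nu t_*}\sin^2\alpha_0\big|\le\frac{6-2\nu}\lambda.
\]
\end{lemma}

\begin{proof}
Let $v_0$ and $v_1$ be the unit vectors along $-PHw^0$ and $-QHw^0$. Then
\[
u(t)=e^{-tA}(v_0\cos\alpha+v_1\sin\alpha),\qquad
\tan\alpha=e^{-\lambda(t-t_*)},\qquad
\dot\alpha=-\lambda\sin\alpha\cos\alpha.
\]
Put $n(t)=e^{-tA}(-v_0\sin\alpha+v_1\cos\alpha)$. The vectors $u,Ku,n,Kn$ form an orthonormal basis of the fixed space $U=\operatorname{span}(v_0,Kv_0,v_1,Kv_1)$. The map $\Pi$ sends $U$ into itself and is the identity on $U^\perp$, which has dimension $2h-4$.

Identify $QU$ with $\mathbb C$ by $v_1=1$ and $Kv_1=\ii$, and set
\[
(p_1,p_2,p_3)=(Q\Pi n,\ Q\Pi Kn,\ Q\Pi Ku).
\]
Since $n(t)$ approaches $e^{-\ii\nu t}\in QU$, evaluating the two traces in the basis $n,Kn$ gives
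\[
Z=\lim_{t\to\infty}e^{\ii\nu t}(p_1-\ii p_2).
\]
By \eqref{eq:Pi}, $\frac d{dt}(\Pi v)=\Pi\dot v$ whenever $v(t)\perp u(t)$. Put $\mu_1=(1-\nu)\sin^2\alpha$ and $\mu_2=(1-\nu)\sin\alpha\cos\alpha$. Differentiating the basis and using $\Pi u=0$, we find
\[
\dot p_1=-(\nu+\mu_1)p_2+\mu_2p_3,\qquad
\dot p_2=(\nu+\mu_1)p_1-\dot\alpha p_3,\qquad
\dot p_3=\dot\alpha p_2-\mu_2p_1.
\]
Make the unitary change of variables
\[
z_1=\frac{e^{\ii\nu t}(p_1-\ii p_2)}{\sqrt2},\qquad
z_2=\frac{e^{-\ii\nu t}(p_1+\ii p_2)}{\sqrt2},\qquad
z_3=-\ii p_3,
\]
and write $z'=(z_1,z_2)$. Then $z(0)=(\sqrt2\cos\alpha_0,0,\sin\alpha_0)$, $Z=\sqrt2z_1(\infty)$, and
\[
\dot z=\dot\alpha\begin{pmatrix}0&-b(t)\\ b(t)^*&0\end{pmatrix}z+D(t)z,\qquad
b(t)=\frac1{\sqrt2}\begin{pmatrix}e^{\ii\nu t}\\-e^{-\ii\nu t}\end{pmatrix}.
\]
Here $D$ is skew-Hermitian and $\norm{Dz}\le\mu_1\norm{z'}+\mu_2\norm z$ for every $z$.

Let $\tilde z$ solve the same initial value problem with $D=0$ and with $b$ frozen at $b(t_*)$. The component of $\tilde z'$ orthogonal to $b(t_*)$ is constant, of norm $\cos\alpha_0$. The other component is
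\[
b(t_*)^*\tilde z'=e^{-\ii\nu t_*}\cos\alpha_0\cos(\alpha_0-\alpha)+\sin\alpha_0\sin(\alpha_0-\alpha).
\]
Hence $\norm{\tilde z'}\le\sqrt2\cos\alpha$, while $\norm{\tilde z}=\norm{z(0)}\le\sqrt2$. At $\alpha=0$ we get
\[
\sqrt2\,\tilde z_1(\infty)=\cos\alpha_0+\cos^2\alpha_0+e^{\ii\nu t_*}\sin^2\alpha_0.
\]
The evolution of $z$ is unitary, and $\norm{b(t)-b(t_*)}\le\nu|t-t_*|$. Duhamel's formula therefore gives
\[
|Z-\sqrt2\,\tilde z_1(\infty)|
\le2\int_0^\infty\big(\nu|\dot\alpha||t-t_*|+\mu_1\cos\alpha+\mu_2\big)\,dt
\le\frac{4\nu+(2+\pi)(1-\nu)}\lambda.
\]
For the first term we used $|\dot\alpha|\le\lambda e^{-\lambda|t-t_*|}$, and for the other two we integrated in $\alpha$. Since $2+\pi<6$, the lemma follows.
\end{proof}

\subsection{Divergence from most starting points}

\begin{theorem}[Divergence from most starting points]\label{thm:main}
Let $h\ge2$, $B\ge0$ and $a\in(0,1]$. There is $\rho_0=\rho_0(h,B,a)$, and for every $\lambda>0$ there is $c>0$, such that the following holds in the game \eqref{eq:game}, regularized with any $\kappa\in[0,1]$. Let $\eta\le\tau\le c$, let $w^0$ lie in the cone
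\[
\mathcal C_\lambda=\{w:\ \rho_0\le\rho(w)\le e^\lambda\},
\]
and let $M^0$ be of one of the following types:
\begin{enumerate}
\item[(i)] $\norm{M^0}\le B$;
\item[(ii)] $M^0_{ij}=H_{ij}$ for $i\ne j$, and $\norm{M^0_{ii}}\le B$ for all $i$;
\item[(iii)] $M^0=(1-a)H$.
\end{enumerate}
Then \eqref{eq:source} holds and exact SGA converges from every point, whereas MultiLRSGA satisfies $\sup_k\norm{w^k}\ge e^{c/\tau}\norm{w^0}$. If also $\tau^2\le c\eta$, then MultiLRSGA diverges, with
\[
\lim_{k\to\infty}\frac1k\log\norm{w^k}\ge\frac{\eta\tau}2.
\]
As $\lambda\to\infty$, the cone $\mathcal C_\lambda$ fills a proportion $1-O(\lambda^{2-2h})$ of every ball centred at the equilibrium.
\end{theorem}

\begin{proof}
The iteration matrix of exact SGA is normal. Its eigenvalues are
\[
1-\eta(1-\ii\tau)(\kappa\tau+\ii),\qquad
1-\eta(1-\ii\nu\tau)(\lambda+\kappa\tau+\ii\nu)
\]
and their conjugates. They have modulus less than one when $\eta\le\tau$ and $\tau$ is small. This gives the convergence of SGA and, for small $c$, both parts of \eqref{eq:source}.

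In all three cases
\begin{equation}\label{eq:form}
Q(M^0-H)\Pi_\infty=(-a'\lambda Q+N)\Pi_\infty,
\end{equation}
where $\norm N\le B+1$ and $a'$ equals $1$, $1-1/h$ and $a$, respectively. Since $\Pi_\infty$ is a partial isometry of rank $2h-2$, we have $|\ip K{N\Pi_\infty}|\le(2h-2)\norm N$. Also $\ip K{Q\Pi_\infty}=\operatorname{Im}Z$. For $1\le\rho\le e^\lambda$ we have $\sin^2\alpha_0\ge\frac12$ and $\sin(\nu t_*)\ge\frac45\nu t_*$. By \eqref{eq:ohat-game} and Lemma~\ref{lem:transport},
\begin{equation}\label{eq:negative}
\ohat\le3+\norm N-\frac{a'\nu}{5h}\log\rho.
\end{equation}
Choose $\rho_0\ge1$ so that the right side is at most $-2$ for $\rho\ge\rho_0$ in all three cases. Scaling $w^0$ scales every iterate and leaves $M^k$ unchanged, so we may take $\norm{w^0}=1$. The data then form a compact set, and Theorem~\ref{thm:rate} with $\varepsilon=\frac12$ gives both claims about MultiLRSGA.

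For $w$ uniform in a ball centred at the origin, $\norm{Qw}^2/\norm w^2$ has distribution function $x^{h-1}$ on $[0,1]$. The complement of $\mathcal C_\lambda$ therefore has proportion at most
\[
(\rho_0/\lambda)^{2h-2}+(h-1)(1+\lambda^2)e^{-2\lambda}.\qedhere
\]
\end{proof}

Type (i) contains the zero and identity matrices. For large $B$ it also contains, with probability as close to one as desired, a random matrix drawn from any fixed law. In type (ii) the first correction $\Ahat_0$ is exact. With $\kappa=1$, the matrix $I-\eta(H+\tau I)$ is a contraction for small $\eta\le\tau$. In that case the plain gradient method converges, and it is the secant correction that causes divergence.

The constant in \eqref{eq:negative} is generous. For $h=2$, $\kappa=0$ and $M^0=0$, formula \eqref{eq:ohat-game} reads $\ohat=1-\frac14\operatorname{Im}((\lambda+\ii)Z)$. With $\lambda=10^4$ and $1200\le\rho\le10^8$, Lemma~\ref{lem:transport} gives
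\[
\ohat\le2.001-\tfrac14\sin^2\alpha_0\,(\lambda\sin t_*+\cos t_*)<-0.01.
\]
So in this game of four variables, more than $98\%$ of the starting points lead to divergence once $\eta\le\tau$ and $\tau^2/\eta$ is small enough.

Finally, multiplying the objectives and $M^0$ by $s>0$ has the same effect as replacing $(\eta,\tau)$ by $(s\eta,s\tau)$. Hence, for \emph{every} prescribed pair $\eta\le\tau$, a sufficiently small multiple of \eqref{eq:game} is a counterexample with $M^0=0$. This includes the pair $\eta=0.001$, $\tau=1$ used in~\cite{multi}.

\subsection{Exact initialization in a nonlinear game}

In a nonlinear game, an error of the form \eqref{eq:form} can arise during the run. Let $\phi$ be smooth, with $\phi(r)=r^2/2$ for $r\le1$ and $0\le\phi''(r)<1$ for $r>1$, as for a smoothed Huber loss. Replace the common term $\frac\lambda2\norm{Qw}^2$ of \eqref{eq:game} by $\lambda\phi(\norm{Qw})$. The new game is monotone and has the same stable equilibrium. Its Hessian $H_\phi(w)$ has constant antisymmetric part $A$, and equals $H$ for $\norm{Qw}\le1$.

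\begin{corollary}[Escape under exact initialization]\label{cor:exact}
Fix a compact set of starting points with $Pw^0\ne0$ and $\norm{Qw^0}>1$. For every sufficiently large $\lambda$ there is $c>0$ such that MultiLRSGA, started in this set with $M^0=H_\phi(w^0)$ and $\eta\le\tau\le c$, satisfies $\sup_k\norm{w^k}\ge c/\tau$.
\end{corollary}

\begin{proof}
We first study the limit equation, with constants independent of $\lambda$. Let $v=Qw^0/\norm{Qw^0}$. The gradient flow is $w(t)=e^{-tA}(Pw^0+r(t)v)$, where $\dot r=-\lambda\phi'(r)$. It reaches $r=\frac12$ at a time $t_1=O(1/\lambda)$. Its direction $u$ is the normalization of
\[
-e^{-tA}\Big(v+\frac{A(Pw^0+rv)}{\lambda\phi'(r)}\Big).
\]
So $u(0)=-v+O(1/\lambda)$, and $u$ has total variation $O(1/\lambda)$ on $[0,t_1]$.

Put $M=H_\phi(w)+E$ and $Y=M(I-uu^\top)$. By \eqref{eq:ode}, $M=Y+H_\phi uu^\top$ and $\dot Y=-M(\dot uu^\top+u\dot u^\top)$. Since $\norm{H_\phi}\le\lambda+1$, Gronwall's inequality gives $Y(t_1)=Y(0)+O(1)$. Consequently
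\[
M(t_1)-H=(H_\phi(w^0)-H)(I-vv^\top)+O(1)
=-a'\lambda Q\big(I-u(t_1)u(t_1)^\top\big)+O(1),
\]
where $a'=1-\phi'(r(0))/r(0)\in(0,1)$ is bounded away from zero. Regard $(w(t_1),M(t_1))$ as initial data for the quadratic game. They satisfy \eqref{eq:form} with $N=O(1)$, because $\Pi(0)\Pi_\infty=\Pi_\infty$, and their value of $\rho$ is comparable to $\lambda$. By \eqref{eq:negative}, $\ohat<0$ for large $\lambda$.

Fix such a $\lambda$, and a compact neighbourhood of these data on which $Pw\ne0$, $\norm{Qw}\le1$ and $\ohat<0$. By Proposition~\ref{prop:limit}, the method enters this neighbourhood when $\tau$ is small. Continue the run from there in the quadratic game. By Theorem~\ref{thm:rate}(b), its norm grows by a factor at least $e^{c/\tau}$. It also satisfies
\[
\norm{Qw^{k+1}}\le(1-\eta\lambda/2)\norm{Qw^k}+C\eta\tau\norm{w^k}.
\]
It therefore stays in $\{\norm{Qw}\le1\}$, and coincides with the nonlinear run, until its norm exceeds $\lambda/(2C\tau)$.
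\end{proof}

In particular, the iterates leave any prescribed compact strategy set once $\eta\le\tau$ and $\tau$ is small. The corollary does not assert that they never return.

\section{Conclusion}\label{sec:conclusion}

The accuracy hypothesis in the local convergence theorem for MultiLRSGA cannot be replaced by a generic starting point, by random initial matrices, by exact mixed blocks, or by a relative tolerance independent of the game. In stable quadratic games with one undamped plane, for $\eta\le2\tau$ and small $\tau^2/\eta$, the secant error is transported along the gradient flow and then persists outside that plane. Discarding the diagonal blocks lets it act on the plane, where it can reverse the sign of the correction.

Three questions remain. When $\tau$ is small but $\tau^2/\eta$ is not, we have proved growth by a factor $e^{c/\tau}$ and not divergence. In the nonlinear example we have proved escape to distance $c/\tau$ and have not determined the later behaviour. Finally, a rate formula for games with several undamped planes would have to account for the exchange of secant error between them.

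\end{document}
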